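\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\def\etal{{\em et al.}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title[Identification thresholds for sampled urns]{Sharp identification thresholds for sampled urns with heavy tailed color sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An urn holds balls of $K$ colors, the sizes of the colors are i.i.d.\ with a heavy tailed law $F$, and each ball is observed with a small probability $p$. We determine how small $p$ can be if $K$ and $F$ are to be recovered without any parametric assumption. In the worst case, it is known that one needs $p\log K\to\infty$. We prove that this condition is necessary and sufficient for each Pareto law and each Weibull law with shape $\beta<1/2$, whereas for $\beta\geq 1/2$ the necessary and sufficient condition is $p=K^{-o(1)}$. The dividing line is the logarithmic integral of the Stieltjes moment problem, and no other threshold occurs when $\log(1/F(n))$ is regularly varying. We also find the optimal accuracy, with its exact constant. Except at one critical order of magnitude of $p$, there is an explicit number $h$ such that $K$ can be found with relative error $e^{-(2+o(1))h}$, the probabilities $F(n)$ can be found up to $n=(1+o(1))h$, and neither statement can be improved. A single estimator, which uses no information on $F$, attains all these bounds.
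\end{abstract}

\keywords{Packet sampling, number of colors, moment problem, Pareto distribution, Weibull distribution.}

\maketitle

\section{Introduction}

We study the following sampling scheme. An urn contains $K$ colors, and the numbers $v_1,\dots,v_K$ of balls of these colors are i.i.d.\ with law $F$. Each ball is selected with probability $p\ll1$, independently of the others, so that $\tilde v_i$ balls of color $i$ are seen. The problem is to recover $K$ and $F$ from the sample, in which most colors do not appear. In Internet measurements, balls are packets, colors are flows, and $F$ is heavy tailed.

This is the probabilistic model of Fricker, Guillemin and Robert~\cite{FGR}, who asked how far $K$ and $F$ can be inferred. They estimated $K$ when $F$ is known to be a Pareto law. They also proved the scaling rule $\P(\tilde v\geq j)\sim\P(v\geq j/p)$ for Pareto tails and for Weibull tails $\exp(-(x/\eta)^\beta)$ with $\beta<1/2$. The value $1/2$ is the limit of validity of such rules, see Asmussen \etal~\cite{AKS} and Foss and Korshunov~\cite{FK}. The rule only concerns colors with many more than $1/p$ balls. It gives no information on $K$ or on the body of $F$ and, as pointed out in~\cite{FGR}, real traffic does not follow a single parametric law.

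Later work describes the worst case. After Raskhodnikova \etal~\cite{RRSS} and Valiant and Valiant~\cite{VV}, Wu and Yang~\cite{WY} showed that, for urns with $N$ balls, the number of colors can be estimated within $o(N)$ exactly when $p\log N\to\infty$. Polyanskiy and Wu~\cite{PW} proved that for $p\leq1/2$ the normalized minimax error is $N^{-p/(2(1-p))}$ up to logarithmic factors. Jana \etal~\cite{JPW} obtained the same threshold for the distribution of the sizes. An analogous logarithmic barrier governs the prediction of unseen species, see Orlitsky \etal~\cite{OSW} and Eriksson~\cite{Eriksson}. It can be passed there by assuming a power law for the rare species, see Favaro and Naulet~\cite{FN}. For the instability of unbiased inversion, see Hohn and Veitch~\cite{HV} and Murai \etal~\cite{Murai}.

These results do not say what the sample reveals about a given Pareto or Weibull urn. We answer this question, with no assumption on the competing urns. The answer depends on the integral
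\begin{equation}\label{krein}
J(F)=\int_1^\infty\log\frac1{\P(v>x)}\,\frac{dx}{x^{3/2}}.
\end{equation}
Among laws with finite mean and eventually decreasing probabilities, the barrier $p\log K\to\infty$ can be passed if and only if $J(F)=\infty$. When $\log(1/F(n))$ is regularly varying, only two thresholds occur (Theorem~\ref{thresholds}). In particular, $K$ and $F$ can be identified if and only if
\[
\begin{cases}
p\log K\to\infty & \text{for Pareto laws and Weibull laws with }\beta<1/2,\\
p=K^{-o(1)} & \text{for Weibull laws with }\beta\geq1/2.
\end{cases}
\]
Thus $p=\exp(-\sqrt{\log K})$ suffices when $\beta=1/2$, while no constant multiple of $1/\log K$ suffices when $\beta<1/2$. The Weibull laws that satisfy the scaling rule are exactly those for which the number of colors is hard to identify.

Our other main result, Theorem~\ref{accuracy}, gives the optimal accuracy in terms of one explicit number $h$. The optimal relative error on $K$ is $e^{-(2+o(1))h}$. For $0<y\leq1$, the optimal error on the number of colors with $yh$ balls is
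\[
K\exp\left(-2h\left(\sqrt{1-y}-y\artanh\sqrt{1-y}+o(1)\right)\right).
\]
For Pareto laws, $h=(p\log K)/4$, so that the worst case exponent is attained at each of them. For Weibull laws with $1/2<\beta<1$ and small $p$, $h$ is of order $(\log K/\log(1/p))^{2-1/\beta}$. The constant is given in Corollary~\ref{weibull}.

Several ingredients are borrowed. Bounding the number of colors through moments goes back to Harris~\cite{Harris}, and moment matching is the basis of the lower bounds in~\cite{RRSS,VV}. Proposition~\ref{general} adapts the three lines argument of Polyanskiy \etal~\cite{PSW}. Minimum distance estimation, Laguerre polynomials and their turning point appear in~\cite{JPW}. The densities of Section~\ref{polynomials} are modeled on the constrained equilibrium measures of Rakhmanov~\cite{Rakhmanov} and on the mixtures of arcsine laws of Kuijlaars and Van Assche~\cite{KVA}.

Section~\ref{notation} contains the definitions and preliminary estimates. In Section~\ref{polynomials} we construct one family of polynomials, which gives the upper bounds in Section~\ref{upper} and the matching lower bounds in Section~\ref{lower}. The two theorems are stated and proved in Section~\ref{identification}, where they are applied to Pareto and Weibull laws. Section~\ref{conclusion} discusses their scope.

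\section{Notation and preliminary results}\label{notation}

\subsection{Compatible urns and twin urns}

An urn is a pair $(K,F)$, where $K\geq1$ is an integer and $F$ is a law on $\{1,2,\dots\}$. The variable $v$ has law $F$ and, given $v$, the variable $\tilde v$ is binomial with parameters $v$ and $p$. As in~\cite{FGR}, $W_j$ and $W_j^+$ are the numbers of colors seen exactly $j$ times and at least $j$ times. The sample is $(W_j)_{j\geq1}$, and $p$ is known.

Throughout, $F$ is fixed, $K\to\infty$, $p=p_K\to0$, and $L=\log K$. The letters $C$ and $c$ denote positive constants independent of $K$. Put $\lambda_j=K\P(\tilde v\geq j)$ and, for nonnegative sequences,
\[
D(x,y)^2=\sum_{j\geq1}\frac{(\sqrt{x_j}-\sqrt{y_j})^2}{j(j+1)}.
\]
Since $W_j^+$ is binomial with mean $\lambda_j$, every urn satisfies
\begin{equation}\label{coverage}
\E\left(D(W^+,\lambda)^2\right)\leq1.
\end{equation}

We compare $(K,F)$ with a sequence of urns $(K',F')$, indexed by infinitely many values of $K$ and sampled at the same rate. The law $F'$ may depend on $K$ in an arbitrary way. The errors are
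\[
d(0)=1-\frac{K'}K,\qquad d(n)=\frac{K'F'(n)}K-F(n)\quad(n\geq1).
\]
They satisfy $\sum_{n\geq0}d(n)=0$, $\|d\|_1\leq2\max(1,K'/K)$, and $d(n)\geq-F(n)$ for $n\geq1$.

\begin{definition}[Compatible urns and twins]
The sequence $(K',F')$ is \emph{compatible} if $D(\lambda,\lambda')$ is bounded. It is a \emph{twin} if $|d(n)|\leq F(n)/4$ for all $n\geq1$ and the total variation distance between the laws of the two samples tends to $0$.
\end{definition}

\begin{definition}[Identification]
At the rate $p$, the law $F$ is \emph{identifiable} if every compatible sequence satisfies $K'/K\to1$ and $\|F'-F\|_{tv}\to0$. It is \emph{unidentifiable} if there is a twin for which $|K'/K-1|$ is bounded away from $0$.
\end{definition}

A twin is compatible. Indeed, by~\eqref{coverage}, the events $\{D(W^+,\lambda)\leq2\}$ and $\{D(W^+,\lambda')\leq2\}$ then have probability at least $3/4-o(1)$ under $(K,F)$, so they intersect. The two properties therefore exclude each other. By Scheff\'e's lemma, identifiability amounts to $d(n)\to0$ for each fixed $n\geq0$ and each compatible sequence.

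A bound for compatible sequences is achieved by an estimator. Choose an urn whose sequence $\hat\lambda$ minimizes $D(W^+,\hat\lambda)$ to within $1$. Then $D(\hat\lambda,\lambda)\leq2D(W^+,\lambda)+1$ is tight. A bound that holds eventually for every compatible sequence holds eventually on each ball $D(\lambda,\lambda')\leq C$, and hence for this estimator with probability tending to $1$. It holds in the same way throughout the confidence region $\{(K',F'):D(W^+,\lambda')\leq\alpha^{-1/2}\}$, which has level $1-\alpha$ for all urns by~\eqref{coverage}.

A twin limits every method. No estimator is reliable at both urns to within less than half of their separation. Any confidence region of level $1-\alpha$ for all urns contains both of them with probability at least $1-2\alpha-o(1)$.

For a summable sequence $d$, define the thinned sequence
\[
\tilde d(j)=\sum_{n\geq0}d(n)\binom njp^j(1-p)^{n-j},\qquad j\geq0.
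\]
For $j\geq1$, $K\tilde d(j)$ is the difference between the means of $W_j$ in the two urns, and $K\tilde d(0)=\lambda_1-\lambda_1'$. A compatible sequence has $|\lambda_j'-\lambda_j|\leq Cj^2(\sqrt{\lambda_j}+1)$ for $j\geq1$. As $\lambda_j$ is nonincreasing,
\begin{equation}\label{noise}
|\tilde d(j)|\leq C(j+1)^2\,\frac{\sqrt{\lambda_j}+1}K,\qquad j\geq0.
\end{equation}

\begin{lemma}[Poisson comparison]\label{poisson}
If $|d(n)|\leq F(n)/4$ for $n\geq1$, the total variation distance between the laws of the two samples is at most
\[
3\P(\tilde v>0)+\Bigg(K\sum_{j\geq1}\min\left(|\tilde d(j)|,\frac{\tilde d(j)^2}{\P(\tilde v=j)}\right)\Bigg)^{1/2}.
\]
For two given urns, this distance is a nondecreasing function of $p$.
\end{lemma}

\begin{proof}
The number of colors seen is binomial with parameters $K$ and $q=\P(\tilde v>0)$. Given this number, their sampled sizes are i.i.d. By the Chen-Stein bound~\cite{Barbour}, this binomial law is within distance $q$ of the Poisson law with the same mean. Hence the sample is within distance $q$ of a family of independent Poisson variables with the same means. The same holds for the second urn, with $q'\leq2q$.

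The distance between two such families, with means $\mu_j$ and $\mu_j'$, is at most $(\sum_j(\mu_j^{1/2}-\mu_j'^{\,1/2})^2)^{1/2}$. Each term of this sum is at most $\min(|\mu_j-\mu_j'|,(\mu_j-\mu_j')^2/\mu_j)$. The last assertion holds because a sample at a lower rate is obtained by thinning a sample at a higher rate.
\end{proof}

\subsection{Assumptions on the tail}

We use the following two hypotheses, in which $w$ is a nonnegative nondecreasing function on $[1,\infty)$.
\begin{description}
\item[(H1)] $F(n)\geq e^{-w(n)}$ for all large $n$, and $\int_1^\infty w(x)x^{-3/2}\,dx<\infty$.
\item[(H2)] $\log(1/F(n))\sim w(n)$, where $w$ is regularly varying with index $\beta\in[1/2,1)$, and $\int_1^\infty w(x)x^{-3/2}\,dx=\infty$.
\end{description}
Under (H1), $w(x)=o(\sqrt x)$. Under (H2) we take $w$ continuous with $w(1)=0$, and set
\[
B=\int_0^1\frac{s^{\beta-1}}{\sqrt{1-s}}\,ds\geq2,\qquad a_0(t)=\frac{\beta w(t)}{Bt}.
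\]
Let $X\geq1$ be the smallest solution of
\begin{equation}\label{defX}
m\log(e+r)=L,\qquad\text{where}\quad m=\frac{w(X)}B,\quad r=\frac m{pX},
\end{equation}
and put $\Phi=\int_1^Xa_0(t)t^{-1/2}\,dt$. Informally, $m$ is the number of moments of $F$ that the sample measures. Under (H1) put $\Phi=0$.

\begin{definition}[Horizon]
The horizon is $h=\frac14\max\left(p\log K,\Phi^2\right)$.
\end{definition}

The errors will be expressed through the function
\[
\psi(y)=\sup_{0\leq s<1}2(s-y\artanh s),\qquad y\geq0.
\]
We have $\psi(0)=2$ and $\psi(y)=0$ for $y\geq1$. For $0<y<1$, the supremum is attained at $s=\sqrt{1-y}$, and an integration shows that
\begin{equation}\label{psi}
\psi(y)=4\int_{\sqrt y}^1\sqrt{s^2-y}\,ds.
\end{equation}
By definition, $b\mapsto b\psi(n/b)$ is nondecreasing and $2$-Lipschitz.

For a function $a\geq0$ on $[1,\infty)$, write
\[
\Omega_a(x)=\int_1^xg(x/t)a(t)\,dt,\qquad g(y)=2\arsinh\sqrt{y-1}\leq\log(4y),
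\]
with $\Omega_a(x)=0$ for $x\leq1$.

\begin{lemma}\label{rv}
\textup{(a)} Under \textup{(H2)}, as $x\to\infty$,
\[
\Omega_{a_0}(x)\sim w(x),\qquad\int_1^xa_0(t)\,dt\sim\frac{w(x)}B,\qquad\int_1^x\log\frac{13x}t\,a_0(t)\,dt=O(w(x)).
\]

\textup{(b)} If $\log(1/F(n))\sim w(n)$ with $w$ regularly varying of any index $\beta>0$, then $\E(v^k)\leq y^ke^{Cw(y)}$ for large $y$ and $0\leq k\leq w(y)$.

\textup{(c)} Under \textup{(H2)}, if $h\to\infty$, then $X\to\infty$, $\log(1/p)=o(L)$, $h=o(L)$, and
\begin{equation}\label{relations}
pL=\frac{\log(e+r)}r\,\frac{m^2}X,\qquad\frac{m^2}X=O(\Phi^2),\qquad\Phi^2=o(m).
\end{equation}
\end{lemma}

\begin{proof}
We use Potter's bound~\cite{BGT}: $w(x)\geq\frac12(x/y)^{\beta/2}w(y)$ for $x\geq y$ and $y$ large. For (a), substitute $t=xs$ and apply dominated convergence. The first limit uses $\frac d{ds}g(1/s)=-1/(s\sqrt{1-s})$, which gives $\beta\int_0^1g(1/s)s^{\beta-1}\,ds=B$.

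For (b), Potter's bound gives $k\log(x/y)\leq w(x)/2+Cw(y)$ for $x\geq y$, and $\E(e^{w(v)/2})$ is finite.

If $X$ were bounded along a subsequence, \eqref{defX} would give $\log(1/p)\geq cL$, and $h$ would be bounded. So $X\to\infty$. Since $1/p=rX/m$ and $m\leq L$, we get $\log(1/p)\leq L/m+\log X=o(L)$. The first relation in~\eqref{relations} restates~\eqref{defX}. The second follows by integrating over $[X/2,X]$ in the definition of $\Phi$. The third follows from $\Phi^2\leq X^{2\beta-1+o(1)}$ and $\beta<1$, and it implies $h=o(L)$.
\end{proof}

\section{Polynomials with prescribed zeros}\label{polynomials}

\subsection{Discretization of a density}

For a finite multiset $\Lambda\subset[1,\infty)$ and a bounded function $\rho$ with compact support in $[0,\infty)$, let
\[
P_\Lambda(z)=\prod_{x\in\Lambda}\left(1-\frac zx\right),\qquad U_\rho(z)=\int_0^\infty\log\left|1-\frac zx\right|\rho(x)\,dx.
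\]
We say that $\Lambda$ \emph{follows} $\rho$ if $|\#(\Lambda\cap[0,x])-\int_0^x\rho|\leq C_0$ for all $x$, with $C_0$ independent of $K$. Adding or removing a bounded number of points preserves this property. If $0\leq\rho\leq1$ and $\rho$ is supported on $[0,Y]$, with $Y$ an integer, then a subset of $\{1,\dots,Y\}$ follows $\rho$. It suffices to take the integers $n$ such that $\lfloor\int_0^n\rho\rfloor>\lfloor\int_0^{n-1}\rho\rfloor$.

\begin{lemma}\label{discrete}
If $0\leq\rho\leq2$, $\Lambda$ follows $\rho$, and $z\in\mathbb C$ is at distance at least $1/2$ from $\Lambda$, then
\[
\log|P_\Lambda(z)|=U_\rho(z)+O(\log(2+|z|)),
\]
with a constant depending only on $C_0$.
\end{lemma}

\begin{proof}
The set of $x\geq0$ such that $x<1/2$ or $|x-z|<1/2$ contains no point of $\Lambda$, and contributes $O(\log(2+|z|))$ to $U_\rho(z)$. Its complement consists of at most two intervals, on which $|\log|1-z/x||\leq\log(1+2|z|)$. On these intervals, integrate by parts against the difference of the two counting functions. The boundary terms are $O(\log(2+|z|))$. The derivative of $\log|1-z/x|$ is bounded by $|z|/(x|x-z|)$. This is at most $1/x+1/|x-z|$, and at most $2|z|/x^2$ when $x\geq2|z|$. Its integral is therefore $O(\log(2+|z|))$ as well.
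\end{proof}

\subsection{A saturated density}

Zeros placed at distinct integers have density at most $1$. We construct a density that essentially reaches this bound on an interval $[0,b]$, and whose potential grows in a prescribed way beyond $b$. In the applications, $b$ is close to the horizon.

Fix $0<\eps<1/50$. A sequence of nonnegative functions $a=a_K$, supported on $[1,Y]$ with $Y=Y_K$ an integer, is \emph{admissible} if it is uniformly bounded, $a_K(t)\to0$ as $\min(K,t)\to\infty$, and
\[
I=\int_1^Ya(t)t^{-1/2}\,dt\to\infty.
\]
Define $b$ and $\ell$ by
\begin{equation}\label{defb}
2\sqrt b=\int_{b/\eps}^\infty a(t)t^{-1/2}\,dt,\qquad\ell=\int_{b/\eps}^\infty a(t)\,dt.
\end{equation}
The first equation has a unique solution, and $b\to\infty$. It follows that $I-2\sqrt b=o(\sqrt b)$, that is, $b\sim I^2/4$.

\begin{lemma}\label{density}
For large $K$, there is a function $\rho$ supported on $[0,Y]$, with integral $\ell$, such that $0\leq\rho\leq1+3\eps$, $\rho\geq1$ on $(0,b]$, and $U_\rho=V-V(0)$, where $V\geq0$ satisfies
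\begin{align}
b\psi(x/b)\leq V(x)&\leq(1+\eps)b\psi(x/b),&&0\leq x\leq b,\label{V1}\\
V(x)&\leq(1+\eps)\Omega_a(x),&&x\geq b,\label{V2}\\
V(x)&\geq\Omega_a(x)-o(b)\left(1+\log^+(x/b)\right),&&x\geq0,\label{V3}\\
V\left(Y\sin^2(\vartheta+i\phi)\right)&\geq2\ell\phi,&&\vartheta\in\mathbb R,\ \phi>0,\label{V4}\\
V(z)&\leq\int_1^Y\log(13Y/t)\,a(t)\,dt,&&|z|\leq2Y.\label{V5}
\end{align}
The term $o(b)$ does not depend on $x$.
\end{lemma}

\begin{proof}
Let $\omega_{q,t}(x)=1/(\pi\sqrt{(x-q)(t-x)})$ be the arcsine density on $(q,t)$. The Green function of the complement of $[q,t]$ is
\[
G_{q,t}(z)=\int\log|z-x|\,\omega_{q,t}(x)\,dx-\log\frac{t-q}4.
\]
It is nonnegative, it increases when the interval shrinks, and
\[
G_{q,t}(x)=2\arsinh\sqrt{\frac{\operatorname{dist}(x,[q,t])}{t-q}}\quad(x\in\mathbb R),\qquad G_{0,t}\left(t\sin^2(\vartheta+i\phi)\right)=2\phi.
\]
Define
\[
\rho=\frac1{\sqrt b}\int_{b/\eps}^Y\int_0^{\sqrt b}\omega_{s^2,t}\,a(t)\,ds\,dt,\qquad V=\frac1{\sqrt b}\int_{b/\eps}^Y\int_0^{\sqrt b}G_{s^2,t}\,a(t)\,ds\,dt.
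\]
Then $\rho$ has integral $\ell$ and $U_\rho=V-V(0)$. Integration in $s$ gives
\[
\rho(x)=\frac2\pi\arcsin\sqrt{\min(1,b/x)}\;\frac{\sigma(x)}{\sigma(0)},\qquad\sigma(x)=\int_{t>\max(x,b/\eps)}\frac{a(t)}{\sqrt{t-x}}\,dt,
\]
where $\sigma(0)=2\sqrt b$. For $x\leq4b$ we have $1\leq\sigma(x)/\sigma(0)\leq(1-4\eps)^{-1/2}\leq1+3\eps$. For $x>4b$, splitting the integral at $t=2x$ gives $\sigma(x)\leq2\sqrt{2b}+2\sqrt x\sup_{t\geq b}a(t)$. Since $\arcsin y\leq\pi y/3$ on $[0,1/2]$, we then have $\rho(x)\leq\sigma(x)/(3\sqrt x)\leq\sqrt2/3+o(1)$. This proves the bounds on $\rho$.

In the integrals, $s^2\leq\eps t$. For $0\leq x<s^2$,
\[
2\sqrt{\frac{s^2-x}t}\leq2\artanh\sqrt{\frac{s^2-x}{t-x}}=G_{s^2,t}(x)\leq2\sqrt{\frac{s^2-x}{(1-\eps)t}}.
\]
With~\eqref{psi} and~\eqref{defb}, this gives~\eqref{V1}. For $x>t$, the concavity of $\arsinh$ gives $g(x/t)\leq G_{s^2,t}(x)\leq(1+\eps)g(x/t)$. This proves~\eqref{V2}. It also proves~\eqref{V3}, because the part of $\Omega_a(x)$ coming from $t<b/\eps$ is at most
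\[
\int_1^{b/\eps}\log^+(4x/t)\,a(t)\,dt=o(b)\left(1+\log^+(x/b)\right).
\]
Finally, \eqref{V4} follows from $G_{s^2,t}\geq G_{0,Y}$, and \eqref{V5} from the bound $G_{s^2,t}(z)\leq\log(4(|z|+t)/(t-s^2))$.
\end{proof}

\section{Bounds for compatible urns}\label{upper}

\subsection{General distributions}

We start with a bound that holds for every law $F$.

\begin{proposition}\label{general}
If $h_0=pL/4\to\infty$, every compatible sequence satisfies
\[
|d(n)|\leq\exp\left(-h_0\psi(n/h_0)+o(h_0)\right),
\]
uniformly in $n\geq0$. In particular, $F$ is identifiable.
\end{proposition}

\begin{proof}
Let $\Delta(z)=\sum_{n\geq0}d(n)z^n$ and $A=\max(1,K'/K)$, so that $|\Delta|\leq2A$ on the unit disc. If $z=1-p+p\zeta$ and $|\zeta|<1$, Relation~\eqref{noise} gives
\[
|\Delta(z)|=\Big|\sum_{j\geq0}\tilde d(j)\zeta^j\Big|\leq CK^{-1/2}(1-|\zeta|)^{-3}.
\]
Put $\chi(z)=\operatorname{Re}\frac{1+z}{1-z}=\frac{1-|z|^2}{|1-z|^2}$, and note that $1+\chi(\zeta)=p(1+\chi(z))$. If $\chi(z)\geq(1+\eps)/p$, then $\chi(\zeta)\geq\eps$, so $1-|\zeta|\geq\eps|1-z|^2/2$ and $|(1-z)^6\Delta(z)|\leq CK^{-1/2}$. The three lines theorem in the variable $(1+z)/(1-z)$ yields
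\begin{equation}\label{threelines}
|(1-z)^6\Delta(z)|\leq CA\exp\left(-\frac{pL\chi(z)}{2(1+\eps)}\right),\qquad0<\chi(z)\leq1/p.
\end{equation}
So far we have not used $pL\to\infty$.

Taking $z=0$ gives $|1-K'/K|=o(A)$. Hence $A$ is bounded, and $|d(0)|\leq Ce^{-2h_0/(1+\eps)}$. For $1\leq n\leq(1-\eps)h_0$, put $s=\sqrt{1-n/h_0}\geq\sqrt\eps$. On the circle $|z|=(1-s)/(1+s)$ we have $s\leq\chi(z)\leq1/s$ and $|1-z|\geq s$. Cauchy's inequality gives
\[
|d(n)|\leq C\exp\left(2n\artanh s-\frac{2h_0s}{1+\eps}\right)\leq C\exp\left(-h_0\psi(n/h_0)+2\eps h_0\right).
\]
For larger $n$, the last bound follows from $|d(n)|\leq2A$ and $\psi(n/h_0)\leq2\eps$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Distributions with a divergent logarithmic integral}

The next two results use the inequality $d(n)\geq-F(n)$ to transfer the decay of $F$ to the competing urn. The first relies on Levinson's theorem~\cite[Chapter~VII]{Koosis}, which is the following statement. Let $\sigma\in L^1(\mathbb R)$ and $T(R)=\int_{|x|>R}|\sigma|$. If $\int_1^\infty R^{-2}\log(1/T(R))\,dR=\infty$ and the Fourier transform of $\sigma$ vanishes on an interval, then $\sigma=0$.

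\begin{proposition}\label{levinson}
If $J(F)=\infty$ and $\liminf pL>0$, then $F$ is identifiable.
\end{proposition}

\begin{proof}
Take a compatible sequence, let $A=\max(1,K'/K)$, and let $\delta$ be a pointwise limit point of $d/A$. It suffices to show that $\delta=0$. Indeed, $d(0)/A\to0$ then forces $A\to1$, and so $d(n)\to0$ for all $n$. We have $\|\delta\|_1\leq2$ and $\delta(n)\geq-F(n)$ for $n\geq1$. By~\eqref{threelines},
\begin{equation}\label{flat}
\Big|\sum_{n\geq0}\delta(n)z^n\Big|\leq C(1-z)^{-6}e^{-c/(1-z)},\qquad0\leq z<1.
\end{equation}

The Laguerre polynomials $\mathcal L_n$ and the normalized Hermite functions $\varphi_n$ satisfy the classical relations $|\mathcal L_n(s)|\leq e^{s/2}$ for $s\geq0$, and
\[
\int_0^\infty\mathcal L_n(s)e^{-\zeta s}\,ds=\frac1\zeta\left(1-\frac1\zeta\right)^n,\qquad\int_{\mathbb R}\varphi_n(x)^2e^{iux}\,dx=e^{-u^2/4}\mathcal L_n(u^2/2),
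\]
for $\zeta>0$ and $u\in\mathbb C$. By~\eqref{flat}, the Laplace transform of $\sum\delta(n)\mathcal L_n$ decays exponentially as $\zeta\to+\infty$. This function therefore vanishes on an interval $[0,c]$. Hence the Fourier transform of $\sigma=\sum\delta(n)\varphi_n^2$ vanishes on an interval $[-u_0,u_0]$.

Taking $u=-i$ gives $\int\varphi_n^2e^x\,dx=e^{1/4}\mathcal L_n(-1/2)\leq e^{1/4+\sqrt{2n}}$. Separating the indices $n\leq R^2/8$ from the others, we find that the negative part of $\sigma$ satisfies
\[
\int_{|x|>R}\sigma^-\leq Ce^{-R/2}+\P(v>R^2/8).
\]
To bound the positive part, take $R$ large and $j=\lfloor u_0R/12\rfloor$. Let $\kappa(x)$ be the probability density proportional to $(\sin y/y)^{2j}$, where $y=u_0x/(2j)$. Its mass outside $[-R/2,R/2]$ is at most $Ce^{-cR}$. Its Fourier transform is supported on $[-u_0,u_0]$, so $\sigma*\kappa=0$. The function $\gamma=\kappa*\one_{\{|x|>3R/2\}}$ thus satisfies $\int\gamma\sigma^+=\int\gamma\sigma^-$. It takes values in $[0,1]$, is at most $Ce^{-cR}$ for $|x|\leq R$, and is at least $1/2$ for $|x|\geq2R$. Consequently,
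\[
T(2R)\leq C\max\left(e^{-cR},\P(v>R^2/8)\right).
\]

The integral of $R^{-2}\min(cR,-\log\P(v>R^2/8))$ diverges at infinity. If the second term is eventually the smaller one, this is the hypothesis $J(F)=\infty$. Otherwise, by monotonicity, there are arbitrarily large $R$ for which $[R,2R]$ contributes at least $c/2$. Levinson's theorem gives $\sigma=0$. Then $\sum\delta(n)\mathcal L_n=0$ on $[0,\infty)$, and taking Laplace transforms gives $\delta=0$.
\end{proof}

Carleman's theorem~\cite{Akhiezer} states that a finite measure on $[0,\infty)$ whose moments $\mu_k$ satisfy $\sum_{k\geq1}\mu_k^{-1/(2k)}=\infty$ is the only measure on $[0,\infty)$ with these moments.

\begin{proposition}\label{carleman}
If $\sum_{k\geq1}\E(v^k)^{-1/(2k)}=\infty$ and $\log(1/p)=o(L)$, then $F$ is identifiable.
\end{proposition}

\begin{proof}
For a compatible sequence and fixed $k\geq1$, Relation~\eqref{noise} gives
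\[
\sum_nd(n)\binom nk(1-p)^n=\left(\frac{1-p}p\right)^k\tilde d(k)=O(p^{-k}K^{-1/2})\to0.
\]
Hence each moment of the positive measure $\nu_K(n)=n(1-p)^nK'F'(n)/K$ converges to the corresponding moment of $\nu(n)=nF(n)$. The measure $\nu$ satisfies Carleman's condition, because $y^{1+1/k}\geq y/2$ whenever $y\geq2^{-k}$. So $\nu_K\to\nu$ weakly, and $d(n)\to0$ for $n\geq1$. Finally,
\[
\frac{K'}K=\P(\tilde v>0)-\tilde d(0)+\sum_{n\geq1}\frac{\nu_K(n)}n\to1.\qedhere
\]
\end{proof}

\subsection{Distributions of Weibull type}

We now make the last result quantitative.

\begin{proposition}\label{moments}
Assume \textup{(H2)}, $h\to\infty$ and $pL=o(\Phi^2)$. Every compatible sequence satisfies
\[
|d(n)|\leq\exp\left(-h\psi(n/h)+o(h)\right),
\]
uniformly in $n\geq0$.
\end{proposition}

\begin{proof}
By passing to subsequences, we may assume that $r\to\infty$ or that $r$ is bounded. Take $\theta=1$ in the first case. In the second, $\theta$ is a small constant chosen below. Let $Y=\lceil\theta X\rceil$, and apply Lemma~\ref{density} to $a=(1-2\eps)a_0\one_{[1,Y]}$. When $r$ is bounded, \eqref{relations} gives
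\[
\int_Y^Xa_0(t)t^{-1/2}\,dt=O(m/\sqrt X)=O(\sqrt{pL})=o(\Phi).
\]
Thus $b\sim(1-2\eps)^2h$ in both cases.

\emph{The test polynomial.} Let $\Lambda_1\subset\{1,\dots,Y\}$ follow $(\rho-\one_{(0,b]})/2$. Let $\Lambda$ consist of the integers $1,\dots,\lfloor b\rfloor$, together with two copies of each point of $\Lambda_1+1/2$. Then $\Lambda$ follows $\rho$. The polynomial $f=P_\Lambda$ equals $1$ at $0$, vanishes at $1,\dots,\lfloor b\rfloor$, and has constant sign on the larger integers. By Lemma~\ref{discrete}, \eqref{V2} and Lemma~\ref{rv}(a),
\begin{equation}\label{bias}
\E(v|f(v)|)\leq e^{-V(0)}\sum_{n>b}F(n)n^Ce^{(1-\eps)w(n)}\leq Ce^{-V(0)}.
\end{equation}

\emph{The sampling error.} Let $P$ be one of the polynomials $f(z)$, $zf(z)$, or $zf(z)/(z-j)$ with $1\leq j\leq b$. We claim that, uniformly in $P$,
\begin{equation}\label{variance}
S(P):=\sum_{n\geq0}d(n)P(n)(1-p)^n=O(K^{-c}).
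\end{equation}
Put $N=(1-\eps)\theta^\beta m$. For large $K$ we have $\deg P\leq\ell+O(1)\leq N\leq\min(Y,w(Y))$. By Lemma~\ref{discrete}, \eqref{V5} and Lemma~\ref{rv}(a), $|P|\leq e^{CN}$ on the circle $|z|=2Y$. Here and below, the constant in $e^{CN}$ does not depend on $\theta$ once $K$ is large. Newton's formula gives $P(n)=\sum_{k\leq N}c_k\binom nk$, where
\[
c_k=\frac{k!}{2\pi i}\oint_{|z|=2Y}\frac{P(z)\,dz}{z(z-1)\cdots(z-k)},\qquad|c_k|\leq k!\,Y^{-k}e^{CN}.
\]
It follows that $S(P)=\sum_{k\leq N}c_k((1-p)/p)^k\tilde d(k)$. Let $\xi_k=k!/(K(pY)^k)$. By Lemma~\ref{rv}(b), $\lambda_k\leq Kp^k\E(v^k)/k!\leq e^{CN}/\xi_k$. Relation~\eqref{noise} now gives
\[
|S(P)|\leq e^{CN}\max_{k\leq N}\left(\sqrt{\xi_k}+\xi_k\right),\qquad\text{and}\quad\max_{k\leq N}\xi_k\leq\frac{(e+\theta^{\beta-1}r)^N}K.
\]
If $r\to\infty$, the last bound equals $K^{-\eps}$ by~\eqref{defX}, and $N=o(L)$. If $r$ is bounded, we use $N\leq\theta^\beta L$ and choose $\theta$ so small that the last bound is at most $K^{-1/2}$ and $e^{CN}\leq K^{1/8}$. This proves~\eqref{variance}. Note that $K^{-c}\leq e^{-V(0)}$, since $V(0)=O(h)=o(L)$.

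\emph{Use of positivity.} For $n\geq1$ we have $|d(n)|\leq d(n)+2F(n)$. As $f$ has constant sign on the integers beyond $b$, Relations~\eqref{bias} and~\eqref{variance} give
\[
R:=\sum_{n>b}|d(n)|\,n|f(n)|(1-p)^n\leq|S(zf)|+2\E(v|f(v)|)\leq Ce^{-V(0)}.
\]
Therefore $|d(0)|\leq|S(f)|+R\leq Ce^{-V(0)}$. Similarly, for $1\leq j\leq b$,
\[
|d(j)|\,|jf'(j)|(1-p)^j\leq\left|S\left(\frac{zf}{z-j}\right)\right|+R\leq Ce^{-V(0)}.
\]
By Lemma~\ref{discrete}, $|jf'(j)|=|P_{\Lambda\setminus\{j\}}(j)|=\exp(V(j)-V(0)+O(\log b))$. With~\eqref{V1} and $p\to0$, we obtain $|d(j)|\leq\exp(-b\psi(j/b)+o(b))$ for $0\leq j\leq b$. The same bound holds for $j>b$, because $K'/K$, and hence $\|d\|_1$, is bounded. Since $b\psi(j/b)$ is $2$-Lipschitz in $b$ and $\eps$ is arbitrary, the proposition follows.
\end{proof}

\section{Construction of twin urns}\label{lower}

Let $\Lambda$ be a nonempty finite subset of the support of $F$, and let $\delta(n)$ be the residue of $1/(zP_\Lambda(z))$ at $n$. Then $\delta(0)=1$, $\sum_n\delta(n)=0$, and $|\delta(n)|=1/|P_{\Lambda\setminus\{n\}}(n)|$ for $n\in\Lambda$. Put
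\[
M=\max_{n\in\Lambda}\frac{|\delta(n)|}{F(n)}\geq1,\qquad\tau=\left\lfloor\frac K{4M}\right\rfloor.
\]
The relations
\begin{equation}\label{twin}
K'=K-\tau,\qquad K'F'(n)=KF(n)+\tau\delta(n)\quad(n\geq1)
\end{equation}
define an urn with $d=\tau\delta/K$ and $|d(n)|\leq F(n)/4$ for $n\geq1$. We choose $\Lambda$ by means of Lemma~\ref{density}.

\begin{lemma}\label{construction}
Let $a$ be admissible, with $b=o(L)$. Assume that $F(n)>0$ for all large $n$, and that
\begin{equation}\label{dominate}
\log(1/F(n))\leq(1-4\eps)\Omega_a(n)+C
\end{equation}
for all $n\leq Y$ in the support of $F$. Let $n_K\leq b$ be either $0$ or a point of this support. For large $K$, there is a set $\Lambda\subset\{1,\dots,Y\}$ for which the urn~\eqref{twin} has the following properties.
\begin{enumerate}
\item[(a)] $|d(n_K)|\geq\exp(-b\psi(n_K/b)-\eps b)$, and $|d(n)|\geq F(n)/5>0$ for some $n\leq(1+\eps)b$.
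\item[(b)] If $\phi>0$, $Y\sinh^2\phi\geq1$ and $Z=Y\cosh^2\phi$, then
\[
\log\|\tilde d\|_1\leq-2(1-4\eps)\ell\phi+2pY\sinh^2\phi+O(p^2Z+b+\log Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density $\rho_1=(1-4\eps)\rho+\eps\one_{(0,b]}$ is at most $1$, so a subset $\Lambda$ of $\{1,\dots,Y\}$ follows it. We remove from $\Lambda$ the boundedly many points where $F$ vanishes, and we add $n_K$ if $n_K\geq1$. With $V_0=(1-4\eps)V(0)\leq2b$, we have
\[
U_{\rho_1}(z)=(1-4\eps)V(z)-V_0+\eps b\,u(z/b),\qquad u(z)=\int_0^1\log\left|1-\frac zs\right|ds.
\]
For $y\geq0$, $u(y)=y\log y+(1-y)\log|1-y|$. Thus $u\leq0$ on $[0,1]$, $u(1)=0$, and $u(y)\geq c(1+\log y)$ for $y\geq1+\eps$. For complex $z$, $u(z)\geq u(|z|)\geq-\log2$.

By Lemma~\ref{discrete}, for $n\in\Lambda\cup\{0\}$,
\begin{equation}\label{size}
\log|\delta(n)|=V_0-(1-4\eps)V(n)-\eps b\,u(n/b)+O(\log(2+n)).
\end{equation}
With~\eqref{dominate} and~\eqref{V3}, this gives, for $n\in\Lambda$,
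\[
\log\frac{|\delta(n)|}{F(n)}\leq V_0-\eps b\,u(n/b)+o(b)\left(1+\log^+(n/b)\right).
\]
Since $\rho_1\geq1/2$ on $(0,b]$, the set $\Lambda$ has a point in $[b-C,b]$. At this point, \eqref{size} and~\eqref{V1} give $\log|\delta|=V_0+o(b)$. Hence
\[
V_0-o(b)\leq\log M\leq V_0+\eps b\log2+o(b),
\]
and the maximum $M$ is attained at some $n\leq(1+\eps)b$. As $M=K^{o(1)}$, we have $\tau/K\sim1/(4M)$. Both assertions of (a) now follow, the first one from~\eqref{size} and~\eqref{V1}.

For (b), consider the ellipse $z=Y\sin^2(\vartheta+i\phi)$, $0\leq\vartheta\leq\pi$. It surrounds $[0,Y]$ at distance $Y\sinh^2\phi\geq1$ and has length $O(Z)$. On it, $|z|\leq Z$ and $|z|-\operatorname{Re}z=2Y\cos^2\vartheta\sinh^2\phi$. By the residue theorem, with the positive orientation,
\[
\tilde\delta(j)=\frac1{2\pi i}\oint\binom zj\left(\frac p{1-p}\right)^j\frac{(1-p)^z}{zP_\Lambda(z)}\,dz.
\]
The inequality $\sum_j|\binom zj|y^j\leq(1-y)^{-|z|}$, valid for $0\leq y<1$, gives
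\[
\sum_{j\geq0}\left|\binom zj\left(\frac p{1-p}\right)^j(1-p)^z\right|\leq\exp\left(p(|z|-\operatorname{Re}z)+Cp^2|z|\right).
\]
By Lemma~\ref{discrete} and~\eqref{V4}, $\log|P_\Lambda(z)|\geq2(1-4\eps)\ell\phi-O(b+\log Z)$ on the ellipse. Since $\tau\leq K$, assertion (b) follows.
\end{proof}

\begin{proposition}\label{twins}
Assume \textup{(H1)} or \textup{(H2)}, $h\to\infty$, and
\begin{equation}\label{noncritical}
\min(pL,\Phi^2)=o(h).
\end{equation}
Let $n_K\leq h$ be either $0$ or a point of the support of $F$. There is a twin, defined for all large $K$, such that
\[
|d(n_K)|\geq\exp\left(-h\psi(n_K/h)-40\eps h\right)
\]
and $|d(n)|\geq F(n)/5>0$ for some $n\leq(1+20\eps)h$. Under \textup{(H1)}, the distance between the laws of the two samples is at most $3\P(\tilde v>0)+K^{-c}$.
\end{proposition}

\begin{proof}
We must show that the infimum of this distance, over the urns satisfying the required inequalities, tends to $0$. This can be checked along subsequences. Under (H2), we may therefore assume that $r\to\infty$ or that $r$ is bounded. In each case we apply Lemma~\ref{construction} with $h\leq b\leq(1+18\eps)h$, so that the two inequalities follow from its part (a). We shall use the bound $(1-4\eps)(1+6\eps)(1-\eps^2)>1+\eps$.

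\emph{First case: \textup{(H2)} holds and $r\to\infty$.} By~\eqref{relations}, $4h=\Phi^2$ for large $K$. Take $Y=\lceil X\rceil$ and $a=(1+6\eps)a_0\one_{[1,Y]}$. By Lemma~\ref{rv}, Condition~\eqref{dominate} holds, $b\sim(1+6\eps)^2h=o(m)$, and $\ell\sim(1+6\eps)m$.

Choose $\sinh^2\phi=r$. Then $2\phi\geq\log(4r)\geq L/m$, while $pZ\sim m=o(L)$ and $\log Z=o(L)$. Part (b) of Lemma~\ref{construction} gives $\|\tilde d\|_1\leq K^{-1-\eps+o(1)}$. By Lemma~\ref{poisson}, the urn is a twin.

\emph{Second case: \textup{(H1)} holds, or \textup{(H2)} holds and $r$ is bounded.} We first find a rate $p'\geq p$, with $p'\to0$, such that
\begin{equation}\label{newrate}
\Phi+\sqrt{p'L}\sim2\sqrt h,\qquad w(CL/p')=o(L)\quad\text{for every }C.
\end{equation}
Under (H1), take $p'=p$ and use $L/p\leq L^2$ and $w(x)=o(\sqrt x)$. Under (H2), $m$ is of order $L$, and we shall have $L/p'=o(X)$, which implies the second relation. If $\Phi^2=o(pL)$, take $p'=p$; then~\eqref{relations} gives $L^2/X=o(pL)$. If $pL=o(\Phi^2)$, take $p'L=\Phi\sqrt{pL}$; then $p'/p\to\infty$, and $L/p=rX\log(e+r)=O(X)$.

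By Lemma~\ref{poisson}, a twin at the rate $p'$ is a twin at the rate $p$. We now write $p$ for $p'$, keeping the values of $X$, $\Phi$ and $h$.

Let $Y=\lceil L/(\eps^2p)\rceil$. On $[1,Y]$, put $a_1(t)=2w(4t)/t$ under (H1), and $a_1=(1+6\eps)a_0$ under (H2). Under (H1), integration over $[x/4,x/2]$ gives $\Omega_{a_1}(x)\geq2g(2)(\log2)w(x)\geq2w(x)$ for $4\leq x\leq Y$. So~\eqref{dominate} holds for $a_1$ under both hypotheses. Moreover,
\[
\int_1^Ya_1(t)t^{-1/2}\,dt\leq(1+6\eps)\Phi+O(1).
\]
Let $a=a_1+a_2$, where $a_2$ is the constant multiple of $\one_{[(1-\eps)Y,Y]}$ for which $I=2(1+8\eps)\sqrt h$. By~\eqref{newrate}, $\int a_2(t)t^{-1/2}\,dt\geq(1+7\eps)\sqrt{pL}$ for large $K$. Also $a_2=O(\sqrt{h/Y})\to0$. Hence $a$ is admissible, $b\sim(1+8\eps)^2h=o(L)$, and
\[
\ell\geq\int a_2(t)\,dt\geq(1+6\eps)\sqrt{pLY}.
\]
Choose $\sinh^2\phi=L/(4pY)\leq\eps^2/4$, so that $\phi\geq(1-\eps^2)\sinh\phi$. Then $2(1-4\eps)\ell\phi\geq(1+\eps)L$ and $2pY\sinh^2\phi=L/2$. The remainder in part (b) of Lemma~\ref{construction} is $o(L)$, and therefore
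\[
\|\tilde d\|_1\leq K^{-1/2-\eps+o(1)}.
\]

It remains to apply Lemma~\ref{poisson}. Let $j_0=2pY+2L=O(L)$. For $1\leq j\leq j_0$ and $n=\lceil j/p\rceil$, the integer $j$ is a mode of the binomial law with parameters $n$ and $p$. By~\eqref{newrate},
\[
\P(\tilde v=j)\geq\frac{F(n)}{n+1}\geq\frac{e^{-2w(n)}}{n+1}\geq K^{-o(1)},
\]
uniformly in $j$. Since $d$ is supported on $[0,Y]$, Chernoff's bound gives
\[
\sum_{j>j_0}|\tilde d(j)|\leq\|d\|_1e^{(e-1)pY-j_0}\leq K^{-2}.
\]
The quantity under the square root in Lemma~\ref{poisson} is thus at most $K^{-2\eps+o(1)}+K^{-1}$, which completes the proof.
\end{proof}

\section{Identification of the original urn}\label{identification}

\subsection{Optimal accuracy}

The bounds of the last two sections match. Note that Condition~\eqref{noncritical} always holds under (H1).

\begin{theorem}\label{accuracy}
Assume \textup{(H1)} or \textup{(H2)}, $p\to0$, $h\to\infty$, and Condition~\eqref{noncritical}. Let $\eps>0$.
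\begin{enumerate}
\item Every compatible sequence satisfies, for large $K$ and all $1\leq n\leq h$,
\[
|K'-K|\leq Ke^{-(2-\eps)h},\qquad|K'F'(n)-KF(n)|\leq Ke^{-(\psi(n/h)-\eps)h}.
\]
\item There is a twin with $|K'-K|\geq Ke^{-(2+\eps)h}$. For every sequence $n=n_K\leq h$ in the support of $F$, there is a twin with
\[
|K'F'(n)-KF(n)|\geq Ke^{-(\psi(n/h)+\eps)h}.
\]
\item For every compatible sequence, $F'(n)/F(n)\to1$ uniformly over the points $n\leq(1-\eps)h$ of the support of $F$. There is a twin such that $|F'(n)/F(n)-1|\geq1/6$ for some $n\leq(1+\eps)h$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), we may assume, by passing to subsequences, that $\Phi^2=o(pL)$ or that $pL=o(\Phi^2)$. Proposition~\ref{general} applies in the first case and Proposition~\ref{moments} in the second. Assertion (2) is Proposition~\ref{twins}.

For $n\leq(1-\eps)h$ in the support of $F$, we have $F(n)\geq e^{-o(h)}$ and $\psi(n/h)\geq\psi(1-\eps)>0$. The first half of (3) thus follows from (1), applied with a smaller $\eps$. The second half follows from Proposition~\ref{twins}, since a twin is compatible and so has $K'/K\to1$.
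\end{proof}

\subsection{Thresholds for the sampling rate}

Recall the integral $J(F)$ of Equation~\eqref{krein}.

\begin{theorem}\label{thresholds}
Let $F$ have infinite support, and let $p\to0$.
\begin{enumerate}
\item Under \textup{(H1)}, $F$ is identifiable if $p\log K\to\infty$, and unidentifiable otherwise.
\item If $\sum_{k\geq1}\E(v^k)^{-1/(2k)}=\infty$, then $F$ is identifiable if $\log(1/p)=o(\log K)$, and unidentifiable otherwise.
\item If $\log(1/F(n))$ is regularly varying, then \textup{(1)} applies when the series $\sum n^{-3/2}\log(1/F(n))$, taken over large $n$, converges, and \textup{(2)} applies when it diverges.
\item If $\E(v)<\infty$ and $F(n)$ is eventually nonincreasing, then $F$ is identifiable at some rate $p=O(1/\log K)$ if and only if $J(F)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The positive assertion is Proposition~\ref{general}. For the other one, we work along a subsequence on which $pL$ is bounded. Put
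\[
\alpha_K=3\left(1-\E\left((1-L^{-1/2})^v\right)\right)+1/L,
\]
which tends to $0$. Let $R_K$ be the supremum of $|d(0)|$ over the urns that satisfy $|d(n)|\leq F(n)/4$ for $n\geq1$ and whose sample at the rate $p$ is within distance $\alpha_K$ of that of $(K,F)$. It suffices to show that $R_K$ does not tend to $0$.

Suppose that it does. Choose $p'\leq L^{-1/2}$ such that $p'L\to\infty$ and $e^{-p'L}>R_K$. Proposition~\ref{twins} at the rate $p'$, with $n_K=0$, gives an urn with $|d(0)|\geq e^{-p'L}$ whose sample at the rate $p'$ is within distance $\alpha_K$. Since $p\leq p'$ for large $K$, the same holds at the rate $p$. This contradicts the definition of $R_K$.

(2) The positive assertion is Proposition~\ref{carleman}. Suppose that $p\leq K^{-\gamma}$ along a subsequence, with $\gamma>0$. In~\eqref{twin}, take a fixed set $\Lambda$ of $k>1/\gamma$ points of the support. Then $d(0)\to1/(4M)>0$. Since $zP_\Lambda(z)$ has degree $k+1$, the residue theorem gives $\sum_n\delta(n)n^j=0$ for $0\leq j<k$. The polynomial $\sum_n\delta(n)z^n$ is thus divisible by $(1-z)^k$. Substituting $z=1-p+p\zeta$ shows that $\|\tilde d\|_1=O(p^k)=o(1/K)$. By Lemma~\ref{poisson}, the urn is a twin.

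(3) If the index is less than $1/2$, then (H1) holds with $w$ a power function. Otherwise $\log(1/F(n))\sim w(n)$, where $w$ is regularly varying, continuous and increasing, with $w(1)=0$. If the series converges, (H1) holds with $2w$. If it diverges, define $y_k$ by $w(y_k)=k$. Lemma~\ref{rv}(b) gives $\E(v^k)^{-1/(2k)}\geq cy_k^{-1/2}$, and
\[
\sum_{k\geq1}y_k^{-1/2}=\frac12\int_1^\infty\lfloor w(x)\rfloor x^{-3/2}\,dx=\infty.
\]

(4) If $J(F)=\infty$, apply Proposition~\ref{levinson}. Suppose that $J(F)<\infty$. For large $n$ and all $R>0$, we have $\P(v>n)\leq RF(n)+\E(v)/R$. Optimizing over $R$ gives $F(n)\geq\P(v>n)^2/(4\E(v))$. So (H1) holds, and (1) applies.
\end{proof}

\subsection{Results for specific distributions}

The continuous laws below are rounded up to the next integer.

\subsubsection{Pareto and related distributions}

Hypothesis (H1) holds for all Pareto and lognormal laws, and for Weibull laws with $\beta<1/2$. It also holds for every law that agrees with one of these, up to a constant factor, for large $n$. This covers piecewise Pareto laws.

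\begin{corollary}
For these laws, $F$ is identifiable if and only if $p\log K\to\infty$. The optimal relative error on $K$ is then $K^{-(1+o(1))p/2}$, and the horizon is $(p\log K)/4$.
\end{corollary}

\subsubsection{Weibull distributions with $\beta\geq1/2$}

\begin{corollary}\label{weibull}
Let $\P(v>n)=\exp(-(n/\eta)^\beta)$, with $1/2\leq\beta<1$. Then $F$ is identifiable if and only if $p=K^{-o(1)}$. Assume this, and put
\[
p_c=(\log K)^{1-1/\beta}\quad\text{if }\beta>\tfrac12,\qquad p_c=\frac{(\log\log K)^2}{\log K}\quad\text{if }\beta=\tfrac12.
\]
If $p/p_c\to\infty$, Theorem~\ref{accuracy} holds with $h=(p\log K)/4$. If $p/p_c\to0$, it holds with
\[
h\sim
\begin{cases}
\dfrac{\beta^2}{(2\beta-1)^2\,\eta}\left(\dfrac{\Gamma(\beta+1/2)}{\sqrt\pi\,\Gamma(\beta)}\right)^{1/\beta}\left(\dfrac{\log K}{\log(p_c/p)}\right)^{2-1/\beta}&\text{if }\beta>\frac12,\\[3ex]
\dfrac1{4\pi^2\eta}\left(\log\dfrac{\log K}{\log(1/p)}\right)^2&\text{if }\beta=\frac12.
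\end{cases}
\]
\end{corollary}

\begin{proof}
The threshold is given by Theorem~\ref{thresholds}. Hypothesis (H2) holds with $w(x)=(x^\beta-1)/\eta^\beta$ and $B=\sqrt\pi\,\Gamma(\beta)/\Gamma(\beta+1/2)$. Since $\log(1/p)=o(L)$, Equation~\eqref{defX} gives $m\to\infty$ and $X\sim\eta(Bm)^{1/\beta}$. Hence
\[
\Phi\sim\frac{2\beta}{2\beta-1}\,\frac m{\sqrt X}\quad\text{if }\beta>\tfrac12,\qquad\Phi\sim\frac{\log m}{\pi\sqrt\eta}\quad\text{if }\beta=\tfrac12.
\]
As $m\leq L$, we have $\Phi^2=O(p_cL)$, which settles the case $p/p_c\to\infty$.

Let $p/p_c\to0$. If $\beta>1/2$, then $r$ is of order $(p_c/p)(\log(e+r))^{1/\beta-1}$. So $r\to\infty$, $m\sim L/\log(p_c/p)$, and $pL=o(\Phi^2)$ by~\eqref{relations}.

If $\beta=1/2$, then $r$ is of order $1/(pm)$. When $p\leq L^{-2}$, it follows that $m$ is of order $L/\log(1/p)$. When $p>L^{-2}$, we have $1\leq\log(e+r)=O(\log L)$, so that $\log m\sim\log L$. In both cases, $\log m\sim\log(L/\log(1/p))$ and $pL=o(\Phi^2)$.
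\end{proof}

\section{Concluding remarks on inference from sampled urns}\label{conclusion}

The large colors determine how well the small ones can be counted. Under (H1), a change in the small colors can be hidden by a bounded relative change in the large ones. When the integral~\eqref{krein} diverges, there are too few large colors for this, since their numbers cannot become negative. The estimator of Section~\ref{notation} benefits from this without knowing the tail.

For a Pareto law with $p\log K$ bounded, an estimate of $K$ such as that of~\cite{FGR} rests on a parametric assumption that the sample cannot confirm. Indeed, the twins constructed here change only finitely many of the mean counts $KF(n)$, each by at most one quarter, and yet they change $K$ by a fixed proportion.

Two cases are not covered. For Weibull laws with $\beta\geq1/2$ and $p$ of the same order as $p_c$, identification holds, but we have not determined the constant in the exponent of the error. Also, all our results concern the probabilistic model of~\cite{FGR}. In their uniform model, the sample size essentially reveals the total number of balls, and the lower bounds would need a further argument.

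\end{document}
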